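\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathcal{S}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\Oinf}{\mathcal{O}_\infty}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\sat}{sat}

\title{Competitive Sampling of Invariant Sets for Stable Nonlinear Systems with Application to Command Governors}
\author{Claude}
\date{Autonomous unpublished manuscript}

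\begin{document}
\maketitle

\begin{abstract}
This paper studies how many samples are needed to certify a large positive invariant set of an unmodeled system. Kashani and Danielson certify an invariant set from a Lipschitz bound and data that are dense in the whole constraint set. We instead choose the samples along counterexamples. We assume a compact constraint set, a strictly admissible and globally asymptotically stable equilibrium, and a known strict upper bound on the Lipschitz constant. For every such system, any set that can be certified safe by $N$ exact samples, even samples placed with knowledge of the model, lies in an invariant set that our algorithm finds from $O(\tau N)$ exact samples plus a constant of the system. Here $\tau$ is the settling time, and the hidden factor depends only on the dimension $n$ (exponentially) and on the slack in the Lipschitz bound. The factor $\tau$ is necessary up to a logarithm. For $n\ge2$ and almost every constraint level, $N$ exact samples recover the maximal invariant set up to volume $O(N^{-1/(n-1)})$ with high probability. If the interior of the constraint set is connected and not entirely safe, no sound method has a better rate, and the density-based certificate misses a volume of order at least $N^{-1/n}$. The upper bounds extend to small bounded noise, with a proportional tolerance.
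\end{abstract}

\section{Introduction}

Vehicles, robots and process plants are often delivered with a stabilizing controller that ignores the constraints of the task at hand. A command governor (CG) enforces these constraints by editing the command sent to that controller~\cite{garone}. To do so, it needs a positive invariant (PI) set for each command, and every safe state left out of this set is a state at which the command is needlessly refused. With a model, the maximal PI set is obtained by classical set iterations~\cite{bertsekas,gilbert}. Without one, it must be learned from experiments, and these are usually the dominant cost of the design.

Several data-driven methods approximate the maximal PI set without certifying exact invariance~\cite{chakrabarty,korda,wang}. Kashani and Danielson~\cite[Theorem~1]{kd} give a deterministic certificate. If every admissible state is within $\delta$ of a sample, then a semi-definite program tightened according to $\delta$ yields a PI set whenever it is feasible. They do not bound the distance from this set to the maximal one. Strong et al.~\cite{strong} certify PI sets on an adaptively refined tree. Their sample bounds assume a convex contractive set and count a covering of the entire constraint set. Non-uniform sampling has also been used to verify barrier functions~\cite{dtcbf} and, guided by counterexamples, Lyapunov functions~\cite{hsieh}. We know of no result that compares the samples spent on an invariant set with the fewest that would have sufficed for the same system. Such comparisons exist for certified maximization of a static Lipschitz function~\cite{bachoc,zhao}. Invariance raises a further difficulty, since the resolution needed at one state depends on the samples taken along all of its possible futures.

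This paper provides the comparison for stable Lipschitz systems whose sampled states can be chosen (Assumption~\ref{as}). Our set is PI for any data, and in its exact form it contains the set of~\cite{kd} computed from the same data. Theorem~\ref{thm:main} shows that our sampling rule matches every placement of $N$ samples using $O(\tau N)$ samples plus a constant, for fixed dimension and Lipschitz slack. The bound has no logarithm of the accuracy and requires no regularity of the maximal PI set. Under the additional conditions stated there, Theorem~\ref{thm:rate} shows that the rule attains the best possible rate $N^{-1/(n-1)}$, whereas the certificate of~\cite{kd} is limited to $N^{-1/n}$ for every basis and every data-set. Proposition~\ref{prop:tau} shows that the factor $\tau$ is nearly tight.

We borrow several tools. The enclosure of the dynamics is that of set-membership identification~\cite{milanese}, and pruning cells with it is close to~\cite{strong}. Refinement along spurious paths is due to Clarke et al.~\cite{clarke}, and drawing from the undecided region to Cohn et al.~\cite{cohn}. Using the slack of the Lipschitz bound to build indistinguishable models follows~\cite{bachoc}. Saving one dimension by active sampling is familiar from boundary estimation~\cite{castro}. The main new steps are Lemmas~\ref{lem:real} and~\ref{lem:count}, which charge counterexamples to the samples of an arbitrary competitor.

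\subsubsection*{Notations and definitions}
The norm is Euclidean, $\B(x,s)$ is a closed ball, and $f^t$ is the $t$-th iterate of $f$. A set $\O$ is PI for $f$ if $f(\O)\subseteq\O$. The maximal PI subset of $\X$ is $\Oinf(f)=\{x:f^t(x)\in\X\ \forall t\ge0\}$. An \emph{$e$-chain} is a finite or infinite sequence with $\|x_{t+1}-f(x_t)\|\le e$ at each step.

We use two standard facts. By comparing volumes, a ball of radius $R$ in $\reals^n$ holds at most $(1+2R/s)^n$ points with mutual distances at least $s$. By Kirszbraun's theorem~\cite{kirszbraun}, an $L$-Lipschitz map from a subset of $\reals^n$ into $\reals^n$ has an $L$-Lipschitz extension to $\reals^n$.

\section{Command governor sampling problem}

Consider the closed-loop system and constraint set
\begin{equation}
x^+=f(x,r),\qquad \X=\{x\in\reals^n:g(x)\le1\},
\end{equation}
where $g$ is known and Lipschitz, and $\X$ is compact. As in~\cite{kd}, the command takes finitely many values $\bar r$, each of which is treated separately. We fix one and write $f=f(\cdot,\bar r)$ and $\Oinf=\Oinf(f)$.

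\begin{assumption}[System assumptions]\label{as}\leavevmode
\begin{enumerate}
\item[(a)] The map $f$ is unmodeled. A sample at a chosen state $z\in\X$ returns $y$ with $\|y-f(z)\|\le\sigma$, where $\sigma\ge0$ is known.
\item[(b)] The map $f$ has a globally asymptotically stable equilibrium $x_\infty$, and $g(x_\infty)<1$.
\item[(c)] The map $f$ is $L_0$-Lipschitz on $\reals^n$, and a number $L>L_0$ is known.
\end{enumerate}
\end{assumption}

Part (a) describes offline experiments, whose successors may leave $\X$. The noise may depend arbitrarily on the past, and~\cite{kd} has $\sigma=0$. Part (b) is the constant-command form of the stability assumed in~\cite{kd}. We need $x_\infty$ to be strictly admissible, but not to be known. Part (c) holds after inflating any valid positive bound. We set
\[
\Delta=L-L_0,\qquad \kappa=L/\Delta\ge1 .
\]
Global asymptotic stability is uniform on compact sets. Hence we can fix a \emph{settling time}, meaning an integer $\tau\ge1$ with
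\begin{equation}\label{eq:tau}
g(f^t(x))<1\qquad\forall x\in\X,\ t\ge\tau .
\end{equation}
A \emph{constant of the system} is a number that depends only on $f,g,L_0,L,\tau$. Our algorithm is not given $L_0$, $\tau$ or $x_\infty$.

\subsection{Command governors}
Given a PI set $\O(\bar r)\subseteq\X$ for each command, the CG of~\cite{kd} applies the command nearest to the desired one among those with $x\in\O(\bar r)$. By invariance, the applied command is still feasible at the next step, so initial feasibility implies constraint satisfaction for all time. It remains to make each $\O(\bar r)$ large with few samples.

\subsection{What a data-set can certify}
Let $\P\subset\reals^n$ be a finite set of sample locations and let $\eta\ge0$. Let $\F(\P,\eta)$ consist of the $L$-Lipschitz maps $\tilde f:\reals^n\to\reals^n$ for which $x_\infty$ is a globally asymptotically stable equilibrium and $\|\tilde f(p)-f(p)\|\le\eta$ for all $p\in\P$. The states that $\P$ leaves undecided are
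\begin{equation}
\W(\P,\eta)=\{x:\ x\in\Oinf(f_1)\setminus\Oinf(f_2)\text{ for some }f_1,f_2\in\F(\P,\eta)\}.
\end{equation}
Call a method \emph{sound} if its output lies in $\Oinf(\tilde f)$ for every $L$-Lipschitz plant $\tilde f$ satisfying (b), whatever its random choices. A method that has seen exact samples at $\P$ would behave identically on every member of $\F(\P,0)$. If it is sound, its output is therefore contained in $\Oinf\setminus\W(\P,0)$. We compete against this set for every $\P$. In particular, the competitor may know $x_\infty$ and may place its samples using the true model.

\section{Data-driven synthesis by counterexamples}

We first construct a PI set from given data. We then describe how to choose the data, and analyze the resulting number of samples.

\subsection{PI sets from arbitrary data}
Let $\{(z_j,y_j)\}$ be a nonempty finite data-set, and let $d(x)=\min_j\|x-z_j\|$. A resolution $h\ge0$ assigns a cell $Q(x)$ to each $x\in\X$. For $h=0$, let $Q(x)=\{x\}$. For $h>0$, start from a fixed half-open cube containing $\X$. Repeatedly split into $2^n$ half-open cubes any cube whose diameter exceeds both $h$ and its distance to $\{z_j\}$. Then $Q(x)$ is the final cube containing $x$. In either case its diameter is at most $h+d(x)$. Define
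\begin{equation}\label{eq:E}
E(x)=\bigcap_j\B\Big(y_j,\ \sigma+L\sup_{x'\in Q(x)}\|x'-z_j\|\Big),\qquad \eta=4(\sigma+Lh).
\end{equation}
Every ball contains $f(x)$, and the ball of the nearest sample has radius at most $\sigma+Lh+2Ld(x)$. Therefore
\begin{equation}\label{eq:enc}
f(x)\in E(x)\subseteq\B\big(f(x),\ \eta/2+4Ld(x)\big).
\end{equation}
A \emph{run} is a finite or infinite sequence in which every non-final state satisfies $x_t\in\X$ and $x_{t+1}\in E(x_t)$. Let
\[
\O^-=\{x\in\X:\text{no run from $x$ leaves }\X\},\qquad
\O^+=\{x\in\X:\text{an infinite run starts at }x\},
\]
and let $\U=\O^+\setminus\O^-$. These sets are Borel. Indeed, for $h>0$ they are unions of cells intersected with $\X$. For $h=0$ the graph of $E$ is compact, so $\O^+$ is compact and $\X\setminus\O^-$ is a countable union of compact sets.

For comparison, we recall the certificate of~\cite[Theorem~1]{kd}, used with the Lipschitz bound $L$. It assumes $\sigma=0$ and $d\le\delta$ on $\X$. It returns a PI set $\O_{\rm KD}=\{x:\|\varphi(x)\|_P^2\le\omega\}\subseteq\X$, where $\varphi$ is an $L_\phi$-Lipschitz lifting, $\|\varphi\|_P^2=\varphi^\top P\varphi$, and $0\preceq P\preceq\lambda I$. For some $\gamma\in[0,1]$, its constraints imply for all $j$ that
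\begin{equation}\label{eq:kd}
\|\varphi(y_j)\|_P^2-(1-\gamma)\|\varphi(z_j)\|_P^2\le\gamma\omega-\lambda\Big[2L_\phi\delta\big(L\|\varphi(y_j)\|+\|\varphi(z_j)\|\big)+(L_\phi L\delta)^2\Big].
\end{equation}
The next proposition is an elementary set-membership argument. It needs neither density nor stability.

\begin{proposition}\label{prop:sound}
Let $f$ be $L$-Lipschitz, and let the data have errors at most $\sigma$.
\begin{enumerate}
\item[(i)] The set $\O^-$ is PI and $\O^-\subseteq\Oinf\subseteq\O^+$. Adding samples can only enlarge $\O^-$ and shrink $\O^+$.
\item[(ii)] If $\sigma=h=0$, then $\O^-$ contains every set $\O_{\rm KD}$ obtained from the same data.
\end{enumerate}
\end{proposition}
\begin{proof}
If $x\in\O^-$, any run from $f(x)$ extends to a run from $x$ by~\eqref{eq:enc}, so $f(x)\in\O^-$. A trajectory that stays in $\X$ is an infinite run. New samples shrink $Q(x)$ and $E(x)$, so they create no new runs. This proves (i).

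For (ii), let $\|x-z_j\|\le\delta$ and $\|y-y_j\|\le L\delta$. Expanding the squares, as in~\cite{kd}, gives
\begin{align*}
\|\varphi(y)\|_P^2&\le\|\varphi(y_j)\|_P^2+2\lambda L_\phi L\delta\|\varphi(y_j)\|+\lambda(L_\phi L\delta)^2,\\
\|\varphi(x)\|_P^2&\ge\|\varphi(z_j)\|_P^2-2\lambda L_\phi\delta\|\varphi(z_j)\|.
\end{align*}
With~\eqref{eq:kd}, these yield $\|\varphi(y)\|_P^2\le(1-\gamma)\|\varphi(x)\|_P^2+\gamma\omega$. Thus
\begin{equation}\label{eq:star}
x\in\O_{\rm KD},\ \|x-z_j\|\le\delta\quad\Longrightarrow\quad\B(y_j,L\delta)\subseteq\O_{\rm KD}.
\end{equation}
This ball contains $E(x)$, so no run leaves $\O_{\rm KD}$.
\end{proof}

\subsection{Sampling along counterexamples}
Algorithm~\ref{alg} selects an undecided state, called the \emph{seed}. It looks for one run suggesting that the seed is unsafe and one suggesting that it is safe, and samples along both. A Borel probability measure $\mu$ on $\X$ expresses which states matter to the designer. Ties are broken by any measurable rule. If the algorithm halts, its sets are regarded as constant from then on.

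\begin{algorithm}[ht]
\caption{Counterexample-guided PI set computation}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $\X$, $L$, $\sigma$, $h$, $\mu$. Sample one state of $\X$ and compute $\O^-,\O^+,\U$.
\FOR{rounds $k=1,2,\dots$}
\STATE if $\mu(\U)=0$, halt; otherwise draw a seed from $\mu$ conditioned on $\U$\label{line:seed}
\STATE find a shortest run from the seed that ends outside $\X$, if there is one with at most $k$ steps
\STATE find a shortest run from the seed that ends in $\O^-$, if there is one with at most $k$ steps
\STATE sample all non-final states of the runs found, then sample a maximizer of $d$ over $\X$
\STATE update $\O^-,\O^+,\U$ and \textbf{output} $\O^-$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Every output is PI by Proposition~\ref{prop:sound}, so randomness affects only its size. The analysis uses the following robustness properties of a stable system.

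\begin{lemma}\label{lem:chain}
Let Assumption~\ref{as} hold.
\begin{enumerate}
\item[(i)] For every compact $\Y$ and $a>0$, there are $T$ and $e>0$ such that each $e$-chain from $\Y$ lies in $\B(x_\infty,a)$ at all times $t\ge T$.
\item[(ii)] There is $e_0\in(0,1]$ with the following properties. Let $\K\subseteq\X$ be the set of states from which all $e_0$-chains lie in $\X$. Then each $e_0$-chain from $\X$ lies in $\K$ at all times $t\ge\tau$, and $\B(x_\infty,e_0)\subseteq\K$. Moreover, any two terms of an $(e_0/2)$-chain contained in $\X\setminus\K$ are more than $e_0/2$ apart.
\end{enumerate}
\end{lemma}
\begin{proof}
An $e$-chain satisfies $\|x_t-f^t(x_0)\|\le e\sum_{i<t}L^i$. For (i), enlarge $\Y$ to contain $\B(x_\infty,a)$. Choose $T\ge1$ with $f^t(\Y)\subseteq\B(x_\infty,a/2)$ for $t\ge T$, and then $e$ with $e\sum_{i<2T}L^i\le a/2$. The claim holds for $T\le t\le2T$. Since $x_T\in\Y$, it holds for all $t\ge T$ by induction.

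For (ii), apply (i) with $\Y=\X$ and $\B(x_\infty,a)\subseteq\X$. For the finitely many $t$ with $\tau\le t<T$, we have $\max_\X g\circ f^t<1$ by~\eqref{eq:tau}. Hence, for small $e_0\le\min\{e,1\}$, each $e_0$-chain from $\X$ is in $\X$ at all times $t\ge\tau$. This also applies to every continuation of the chain, so $x_t\in\K$ for $t\ge\tau$.

If $x\in\B(x_\infty,e_0)$, then $\tau$ copies of $x_\infty$ followed by $x$ form an $e_0$-chain, so $x\in\K$. Finally, suppose an $(e_0/2)$-chain in $\X$ has $\|x_s-x_t\|\le e_0/2$ with $s<t$. Repeating $x_s,\dots,x_{t-1}$ periodically gives an $e_0$-chain that visits $x_s$ after time $\tau$. Thus $x_s\in\K$.
\end{proof}

We fix $e_0$ and $\K$ from now on. A first consequence is that counterexamples are eventually short.

\begin{lemma}\label{lem:regular}
Let Assumption~\ref{as} hold and $\eta\le e_0$. There is a constant of the system $k_0$ such that, in every round $k>k_0$ and for any seed in $\U$, both runs are found and are $e_0$-chains with at most $\tau$ steps.
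\end{lemma}
\begin{proof}
Let $\delta_0=e_0/(8L)$. While $\max_\X d>\delta_0$, the sampled maximizers of $d$ are more than $\delta_0$ apart. By the packing bound, there is $k_0\ge\tau$ such that $d\le\delta_0$ on $\X$ after $k_0$ rounds. From then on, runs are $e_0$-chains by~\eqref{eq:enc}, and so $\K\subseteq\O^-$. A seed in $\U$ has a run that leaves $\X$ and an infinite run. By Lemma~\ref{lem:chain}(ii), the former ends before time $\tau$, and the latter is in $\K$ at time $\tau$.
\end{proof}

We call the rounds $k>k_0$ \emph{regular}. Each uses at most $2\tau+1\le3\tau$ samples. At most $1+\sum_{k=1}^{k_0}(2k+1)=(k_0+1)^2$ samples precede them.

\subsection{Charging counterexamples to a competitor}
Given the competitor's locations $\P$, define
\begin{equation}
\Gamma(x)=\bigcap_{p\in\P}\B\big(f(p),L\|x-p\|\big),\qquad A(x)=\Gamma(x)\cup\B(f(x),\eta).
\end{equation}
Note that $f(x)\in\Gamma(x)$. The following lemma shows that small steps allowed separately by $A$ are realized together by a single stable model.

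\begin{lemma}\label{lem:real}
Let Assumption~\ref{as} hold. There is a constant of the system $e_1\in(0,e_0/2]$ such that the following holds for all finite $\P$ and all $\eta\ge0$. Let $x_0,\dots,x_m$ be an $e_1$-chain with $x_t\in\X\setminus\K$ and $x_{t+1}\in A(x_t)$ for $t<m$. Then some $\tilde f\in\F(\P,\eta)$ satisfies $\tilde f(x_t)=x_{t+1}$ for $t<m$ and $\sup\|\tilde f-f\|\le e_0$.
\end{lemma}
\begin{proof}
Take $e$ from Lemma~\ref{lem:chain}(i), with $a=e_0/2$ and with $\Y$ the closed $e_0$-neighborhood of $\X$. Choose $0<\rho\le e_0/4$ with $2L\rho\le\min\{e,e_0\}$, and put $e_1=\Delta\rho\le e_0/2$. By Lemma~\ref{lem:chain}(ii), the balls $\B(x_t,\rho)$, $t<m$, are disjoint from each other and from $\B(x_\infty,e_0/2)$.

For each $t<m$, we construct an $L$-Lipschitz map $f_t$ that sends $x_t$ to $x_{t+1}$, equals $f$ where $\|x-x_t\|\ge\rho$, and is within $\eta$ of $f$ on $\P$. If $\|x_{t+1}-f(x_t)\|\le\eta$, take
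\[
f_t(x)=f(x)+\big(x_{t+1}-f(x_t)\big)\max\{0,\,1-\|x-x_t\|/\rho\}.
\]
Its Lipschitz constant is at most $L_0+e_1/\rho=L$. Otherwise $x_{t+1}\in\Gamma(x_t)$. Prescribe the value $x_{t+1}$ at $x_t$, and the values of $f$ on $\P$ and where $\|x-x_t\|\ge\rho$. This partial map is $L$-Lipschitz. For the pairs $(x_t,p)$ this is the definition of $\Gamma$, and for $\|x-x_t\|\ge\rho$ we have
\[
\|x_{t+1}-f(x)\|\le\Delta\rho+L_0\|x-x_t\|\le L\|x-x_t\|.
\]
Kirszbraun's theorem now provides $f_t$.

Let $\tilde f=f_t$ on each $\B(x_t,\rho)$ and $\tilde f=f$ elsewhere. Near any point, $\tilde f$ coincides with $f$ or with one $f_t$, so it is $L$-Lipschitz on $\reals^n$. The difference $\tilde f-f$ is $2L$-Lipschitz and vanishes outside the interiors of the balls. Hence $\|\tilde f-f\|\le2L\rho\le\min\{e,e_0\}$.

Since $\tilde f=f$ on $\B(x_\infty,e_0/2)$, the point $x_\infty$ is a stable equilibrium of $\tilde f$. A trajectory of $\tilde f$ that never meets $\Y$ is a trajectory of $f$. One that meets $\Y$ is thereafter an $e$-chain, so it eventually remains in $\B(x_\infty,e_0/2)$, where it follows $f$. In both cases it converges to $x_\infty$.
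\end{proof}

Next we bound the number of steps that a competitor can refute. Charging each step to the nearest point of $\P$ would cost a constant for every length scale, and there may be arbitrarily many scales. We avoid this by finding \emph{two} points of $\P$ whose separation identifies the scale.

\begin{lemma}\label{lem:count}
Let Assumption~\ref{as}(c) hold, and let $\P$ be finite and nonempty. Let $u_1,\dots,u_M$ be distinct points, and let $w_1,\dots,w_M$ satisfy
\begin{subequations}\label{eq:count}
\begin{align}
\|w_j-f(u_j)\|&\le8L\|u_i-u_j\|&&\text{for all }i<j,\label{eq:count-a}\\
w_j&\notin\Gamma(u_i)&&\text{for all }i,j.\label{eq:count-b}
\end{align}
\end{subequations}
Then $M\le(47\kappa)^{3n}|\P|$.
\end{lemma}
\begin{proof}
Let $J=\lfloor(257\kappa)^n\rfloor$. We may assume $M>J$. Let $R_i>0$ be the distance from $u_i$ to its $J$-th nearest neighbor among the other points. The closed ball $\B(u_i,R_i)$ contains at least $J+1$ of the points, and its interior contains at most $J$.

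\emph{Step 1: two points of $\P$ at scale $R_i$.} Fix $i$ and write $R=R_i$. Since $J+1>(1+256\kappa)^n$, two of the points in $\B(u_i,R)$ are closer than $R/(128\kappa)$. Let $u$ be the one with the larger index, and let $w$ be the corresponding $w_j$. By~\eqref{eq:count-a}, $\|w-f(u)\|\le\Delta R/16$. For any $u'\in\{u_1,\dots,u_M\}$, condition~\eqref{eq:count-b} then gives some $p\in\P$ with
\begin{equation}\label{eq:witness}
L\|u'-p\|<\|w-f(p)\|\le\Delta R/16+L_0\|u-p\|.
\end{equation}
Taking $u'=u$ yields a point $p\in\P$ with $\|u-p\|<R/16$.

The point $u_i$ and its $J$-th neighbor are at distance $R$. Thus one of them, say $u'$, satisfies $R/2\le\|u-u'\|\le2R$. Let $q\in\P$ be the point given by~\eqref{eq:witness} for this $u'$. Substituting first $\|u'-q\|\ge R/2-\|u-q\|$ and then $\|u'-q\|\ge\|u-q\|-2R$, we obtain
\[
7R/32<\|u-q\|<R/16+2\kappa R .
\]
In particular, $\|p-q\|>R/8$.

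\emph{Step 2: assignment.} Order $\P$ so that each point is farthest from its predecessors among the points that remain~\cite{gonzalez}. Let $\varrho(\cdot)$ be this distance, with $\varrho=\infty$ for the first point. It is non-increasing along the order. Hence, for any $s>0$, every point of $\P$ is within $s$ of a point with $\varrho>s$.

Take $s=R/16$, and choose such points $p'$ and $q'$ for $p$ and $q$. They are distinct because $\|p-q\|>2s$. They satisfy $\|u-p'\|<R/8$ and $\|u-q'\|<R/8+2\kappa R$. Assign the index $i$ to the later of $p'$ and $q'$, denoted $\pi$. Since $\varrho(\pi)\le\|p'-q'\|$,
\begin{equation}\label{eq:assign}
R_i/16<\varrho(\pi)\le3\kappa R_i,\qquad\|u_i-\pi\|\le4\kappa R_i .
\end{equation}

\emph{Step 3: counting.} Fix $\pi$ and write $\varrho=\varrho(\pi)$. By~\eqref{eq:assign}, the points $u_i$ assigned to $\pi$ lie in $\B(\pi,64\kappa\varrho)$ and have $R_i\ge\varrho/(3\kappa)$. Select a maximal subset of them with mutual distances at least $\varrho/(3\kappa)$. It has at most $(385\kappa^2)^n$ elements. By maximality, every assigned point is in the interior of $\B(u_i,R_i)$ for some selected $u_i$. So at most $J(385\kappa^2)^n\le(47\kappa)^{3n}$ indices are assigned to $\pi$.
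\end{proof}

\subsection{Competitive computation of PI sets}
The last ingredient converts a bound on the number of rounds into a bound on measure.

\begin{lemma}\label{lem:seed}
Let $\W$ be a Borel set. Suppose that in every execution at most $M$ regular rounds have their seed outside $\W$. Then, for $\theta\in(0,1]$, the probability that $\mu(\U\setminus\W)>\theta\mu(\W)$ after $k$ regular rounds is at most $\exp(M-\theta k/4)$.
\end{lemma}
\begin{proof}
Let $I_k$ be the indicator of this event. It is non-increasing in $k$ by Proposition~\ref{prop:sound}. Let $Z_k\le M$ count the seeds outside $\W$ in the first $k$ regular rounds. If $I_k=1$, the next seed lies outside $\W$ with conditional probability at least $\theta/(1+\theta)\ge\theta/2$. Since $1-\exp(-1)\ge1/2$,
\[
\mathbb E[I_{k+1}\exp(-Z_{k+1})]\le(1-\theta/4)\,\mathbb E[I_k\exp(-Z_k)].
\]
Iterating gives $\exp(-M)\,\mathbb E[I_k]\le\exp(-\theta k/4)$.
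\end{proof}

The following theorem is our main result. In it, $\mu(\W)$ denotes outer measure. Recall from~\eqref{eq:E} that $\eta=0$ when $\sigma=h=0$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} hold. Every output $\O^-$ of Algorithm~\ref{alg} is a PI subset of $\X$. Moreover, there are constants of the system $\eta_0>0$ and $N_0$ such that the following holds when $\eta=4(\sigma+Lh)\le\eta_0$. Let $\P$ be any set of $N$ points, and put
\[
\W=\W(\P,\eta),\qquad\bar N=(47\kappa)^{3n}N+N_0 .
\]
\begin{enumerate}
\item[(i)] Let $\X_0\subseteq\Oinf\setminus\W$ be any target set. Suppose line~\ref{line:seed} instead picks an arbitrary seed in $\X_0\setminus\O^-$, and halts when there is none. Then $\X_0\subseteq\O^-$ after at most $6\tau\bar N$ samples.
\item[(ii)] For any $\mu$, $\theta\in(0,1]$ and $\alpha\in(0,1)$, the unmodified algorithm achieves
\begin{equation}\label{eq:main}
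\mu(\Oinf\setminus\O^-)\le\mu(\U)\le(1+\theta)\,\mu(\W)
\end{equation}
within $24\tau\theta^{-1}\big(\bar N+\ln(1/\alpha)\big)$ samples, with probability at least $1-\alpha$. On the same event, $\mu(\O\setminus\O^-)\le\theta\mu(\W)$ for every Borel set $\O\subseteq\Oinf\setminus\W$.
\end{enumerate}
\end{theorem}
\begin{proof}
Invariance is Proposition~\ref{prop:sound}. Let $\eta_0=e_1$. Fix a finite set $\G$ such that every state of $\X$ is within $e_1/(2L)$ of $\G$. Define $\Gamma$ and $A$ using the locations $\P\cup\G$. Then $A(x)\subseteq\B(f(x),e_1)$ for $x\in\X$. Define $A$-runs like runs, with $A$ in place of $E$. They are $e_1$-chains. Let
\[
\S_1=\{x\in\X:\text{no $A$-run from $x$ leaves }\X\},\qquad
\S_2=\{x\in\reals^n:\text{no $A$-run from $x$ meets }\K\}.
\]
Prepending a step to an $A$-run shows that, for $\S\in\{\S_1,\S_2\}$,
\begin{equation}\label{eq:closed}
x\in\S\cap\X\quad\Longrightarrow\quad A(x)\subseteq\S .
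\end{equation}

First, we show that $\X\setminus\W\subseteq\S_1\cup\S_2$. Suppose $x\in\X$ lies in neither set. One $A$-run from $x$ leaves $\X$, and it avoids $\K$ by the definition of $\K$. Lemma~\ref{lem:real} gives a model for which $x$ is unsafe. Another $A$-run from $x$ meets $\K$. Cut it at its first entry and apply Lemma~\ref{lem:real} again. The trajectory of this second model continues from $\K$ as an $e_0$-chain, so it stays in $\X$. Both models belong to $\F(\P\cup\G,\eta)\subseteq\F(\P,\eta)$. Thus $x\in\W$.

Next, consider a regular round whose seed is outside $\W$. If the seed is in $\S_1$, the run ending outside $\X$ ends outside $\S_1$. Otherwise the seed is in $\S_2$. The run ending in $\O^-$ then ends outside $\S_2$, because the true trajectory from its endpoint is an $A$-run that reaches $\K$. In either case, one of the two runs has a step $(u,w)$ with $u\in\S\cap\X$ and $w\notin\S$, for some $\S\in\{\S_1,\S_2\}$. We record one such step. Its state $u$ is sampled in this round.

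Fix $\S$, and list its recorded steps $(u_j,w_j)$ in chronological order. By~\eqref{eq:closed}, $w_j\notin A(u_i)$ for all $i,j$. This gives~\eqref{eq:count-b}, and also $\epsilon_j:=\|w_j-f(u_j)\|>\eta$. For $i<j$, the state $u_i$ had been sampled before $u_j$ was found. Hence~\eqref{eq:enc} gives
\[
0<\epsilon_j/2<\epsilon_j-\eta/2\le4L\|u_i-u_j\| .
\]
So the $u_j$ are distinct and~\eqref{eq:count-a} holds. Apply Lemma~\ref{lem:count} to both choices of $\S$. However the seeds are chosen in $\U$, at most
\[
M=2(47\kappa)^{3n}(N+|\G|)
\]
regular rounds have their seed outside $\W$.

Set $N_0=(47\kappa)^{3n}|\G|+(k_0+1)^2+1$. In (i), all seeds lie in $\U\setminus\W$. The algorithm therefore halts after at most $(k_0+1)^2+3\tau M\le6\tau\bar N$ samples.

For (ii), choose a Borel set $\W'\supseteq\W$ with $\mu(\W')=\mu(\W)$. Apply Lemma~\ref{lem:seed} to $\W'$ with $k=\lceil4(M+\ln(1/\alpha))/\theta\rceil$. With probability at least $1-\alpha$, we have $\mu(\U\setminus\W')\le\theta\mu(\W)$ after at most $(k_0+1)^2+3\tau k$ samples, which is within the stated budget. Since $\Oinf\setminus\O^-\subseteq\U$, this proves~\eqref{eq:main}. A Borel set disjoint from $\W$ meets $\W'$ in a $\mu$-null set, which gives the last claim.
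\end{proof}

The algorithm does not receive $\P$, $N$, $\theta$ or $\alpha$, so the same procedure competes with every budget. It also knows $\mu(\U)$, which certifies how far its current set is from maximal.

\subsection{Convergence to the maximal PI set}
To obtain explicit rates, let $v(\ell)=\vol\{x:g(f^t(x))\le\ell\ \forall t\ge0\}$, and consider the condition
\begin{equation}\label{eq:margin}
v(1+s)-v(1-s)=O(s)\qquad\text{as }s\downarrow0 .
\end{equation}
The function $v$ is monotone, so it is differentiable almost everywhere on any interval where it is finite. Thus, for every system, the corresponding condition holds at almost every constraint level $\ell$ for which $\{g\le\ell\}$ is compact. Section~\ref{sec:flow} gives a class for which it always holds.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as} hold and $n\ge2$. Below, $C$, $c$ and $N_1$ are positive constants of the system.
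\begin{enumerate}
\item[(i)] Let~\eqref{eq:margin} hold, let $\eta\le\eta_0$, and let $\mu$ be uniform on $\X$. For $N\ge N_1$, with probability at least $1-\exp(-cN)$, the last output of Algorithm~\ref{alg} within $N$ samples satisfies
\[
\vol(\Oinf\setminus\O^-)\le C\big(N^{-1/(n-1)}+\eta\big).
\]
\item[(ii)] Let $\inter\X$ be connected and not contained in $\Oinf$. Any measurable set $\O$ returned by a sound method from $N\ge1$ exact samples satisfies $\vol(\Oinf\setminus\O)\ge cN^{-1/(n-1)}$.
\item[(iii)] Under the hypothesis of (ii), any set $\O_{\rm KD}$ obtained from $N$ sample pairs satisfies $\vol(\Oinf\setminus\O_{\rm KD})\ge cN^{-1/n}$, for every lifting and every placement of the samples.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Fix $\ell_0\in(g(x_\infty),1)$ and define
\[
H(x)=\max\Big\{\ell_0,\ \sup_{t\ge0}g(f^t(x))\Big\},\qquad\psi=|H-1| .
\]
Then $\Oinf=\{H\le1\}$ and $H=\max\{g,H\circ f\}$. Let $\Y$ be the closed $1$-neighborhood of $\X\cup f(\X)$. It contains the runs of all regular rounds. By uniform attraction, only finitely many $t$ matter in the definition of $H$ on $\Y$. So $H$ has a Lipschitz constant $L_H>0$ there. By~\eqref{eq:margin} and the boundedness of $\Y$, there is $C_1$ with
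\begin{equation}\label{eq:shell}
\vol\{x\in\Y:\psi(x)\le s\}\le C_1s\qquad\forall s>0 .
\end{equation}

Call a step $(u,w)$ \emph{short} if $\|w-f(u)\|\le\psi(u)/(2L_H)$. For $u\in\X$ we have $H(f(u))\le H(u)$, with equality when $H(u)>1$. Hence a short step preserves a nonzero sign of $H-1$, and $\psi(w)\ge\psi(u)/2$.

Let $s>0$ satisfy $s\ge2^{\tau+1}L_H\eta$, and consider a regular round whose seed has $\psi>s$. One of its runs ends in $\{H>1\}$ and the other in $\{H\le1\}$. So one of them has a step that is not short. The first such step $(u,w)$ has $\psi(u)\ge2^{-\tau}s$, and hence $\eta/2\le\psi(u)/(4L_H)$. By~\eqref{eq:enc},
\[
d(u)>\psi(u)/(16LL_H).
\]
Record this state $u$, which is then sampled. Recorded states with $b\le\psi(u)<2b$ are more than $b/(16LL_H)$ apart. Since $b\le\max_\X\psi$, there is a constant $c_1>0$ such that the balls of radius $c_1b$ around them are disjoint and lie in $\{x\in\Y:\psi(x)\le3b\}$. By~\eqref{eq:shell}, there are $O(b^{1-n})$ of them. Summing over $b=2^{j-\tau}s$, $j\ge0$, at most $C_2s^{1-n}$ regular rounds have their seed outside $\{\psi\le s\}$.

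A budget of $N$ samples allows $k=\lfloor(N-(k_0+1)^2)/(3\tau)\rfloor$ regular rounds. Take
\[
s=\max\{(8C_2/k)^{1/(n-1)},\ 2^{\tau+1}L_H\eta\}.
\]
Lemma~\ref{lem:seed} with $\theta=1$ and $M=k/8$ gives $\vol(\U)\le2C_1s$ with probability at least $1-\exp(-k/8)$. This proves (i).

(ii) We first construct a layer of safe states close to unsafe ones. The set $\inter\Oinf$ is a nonempty proper open subset of the connected set $\inter\X$, so it has a boundary point there. Hence some open ball inside $\X$ contains points $a\in\inter\Oinf$ and $a'\notin\Oinf$. Choose $s_0>0$ such that this ball also contains $\B(a,2s_0)$ and $\B(a',2s_0)$, the first inside the closed set $\Oinf$ and the second outside it.

Let $\nu=(a'-a)/\|a'-a\|$, and let $D$ be the $(n-1)$-dimensional disc of radius $s_0$ centered at $a$ and orthogonal to $\nu$. For $\xi\in D$, set
\[
t(\xi)=\inf\{t\in[0,\|a'-a\|]:\ \xi+t\nu\notin\Oinf\}\ge s_0 .
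\]
This function is upper semicontinuous. For $0<s\le s_0$, the layer
\[
\Sigma_s=\{\xi+t\nu:\ \xi\in D,\ t(\xi)-s\le t<t(\xi)\}
\]
lies in $\Oinf$ and has volume $a_0s$, where $a_0$ is the area of $D$. Each $x\in\Sigma_s$ is within $2s$ of some $x'\in\X\setminus\Oinf$, and therefore
\begin{equation}\label{eq:near}
f(x')\notin\Oinf,\qquad\|f(x')-f(x)\|\le2Ls .
\end{equation}

Let $\P$ be the sampled states and let $2Ls\le e_1$. Suppose $x\in\Sigma_s$ is at distance at least $2\kappa s$ from $\P$. For each $p\in\P$,
\[
\|f(x')-f(p)\|\le2Ls+L_0\|x-p\|\le L\|x-p\|,
\]
so $f(x')\in\Gamma(x)$. The sequence $x,f(x'),f^2(x'),\dots$, cut at its first exit from $\X$, is an $e_1$-chain and hence avoids $\K$. Lemma~\ref{lem:real} with $\eta=0$ realizes it by a model. Thus $x\in\W(\P,0)$, and $x\notin\O$. It follows that
\[
\vol(\Oinf\setminus\O)\ge a_0s-N(4\kappa s)^n .
\]
For $s=c_2N^{-1/(n-1)}$ with a small constant $c_2$, the right side is at least $a_0s/2$.

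(iii) Let $x\in\O_{\rm KD}$ and $\|x-z_j\|\le\delta$. Since $\|f(x)-y_j\|\le L_0\delta$, implication~\eqref{eq:star} gives $\B(f(x),\Delta\delta)\subseteq\O_{\rm KD}\subseteq\Oinf$. By~\eqref{eq:near}, $\O_{\rm KD}$ is therefore disjoint from $\Sigma_s$ for $s=\min\{s_0,\delta/(2\kappa)\}$. Finally, $N$ balls of radius $\delta$ cover $\X$, so $N(2\delta)^n\ge\vol\X>0$.
\end{proof}

\subsection{Computational tractability}
{\bf Offline computations:} The choice $h=0$ is an idealization. For $h>0$, the set $E(x)$ is constant on each cell. Each sample causes a bounded number of splits per level, so for fixed $n$ and $\X$ there are $O(N\log(1/h))$ cells as $h\to0$. Form a graph on the cells that meet $\X$. Join $Q$ to $Q'$ if $E(Q)$ meets $Q'\cap\X$, and to an exit node if $E(Q)\not\subseteq\X$. These are convex feasibility tests when $\X$ is a polytope. The cells of $\O^-$ are those that cannot reach the exit, and the cells of $\O^+$ are those that can reach a cycle. Shortest runs are found by breadth-first search. Decreasing $h$ costs computation, but it does not increase the budgets in Theorem~\ref{thm:main}.

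{\bf Online computations:} The CG tests $x\in\O^-$ by locating $x$ in a tree of depth $O(\log(1/h))$, once for each candidate command.

\section{Analytical examples}

\subsection{Sampled flows with convex constraints}\label{sec:flow}
Let Assumption~\ref{as} hold, let $\X$ be convex, and let $g$ be its gauge function about $x_\infty$. Suppose $\|f(x)-f(x')\|\ge l\|x-x'\|$ for some $l>0$. By Gr\"onwall's inequality, this holds when $f$ is the sampled flow of a globally Lipschitz differential equation.

Choose $T$ such that $g\circ f^t\le1/2$ on $\{g\le3/2\}$ for all $t\ge T$. For $s\le1/2$, a state counted in $v(1+s)$ but not in $v(1-s)$ visits the shell $\{1-s<g\le1+s\}$ at some time $t<T$. This shell has volume $((1+s)^n-(1-s)^n)\vol\X$, and its preimage under $f^t$ is at most $l^{-nt}$ times as large. Thus~\eqref{eq:margin} holds.

If $n\ge2$ and $\Oinf\ne\X$, all parts of Theorem~\ref{thm:rate} apply. For a planar system with exact data, missing a volume of at most $\varepsilon$ takes $O(1/\varepsilon)$ samples with Algorithm~\ref{alg}, with high probability, when $h$ is a small multiple of $\varepsilon$. This order is optimal. The certificate of~\cite{kd} needs at least order $1/\varepsilon^2$ samples.

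\subsection{The price of a long transient}
The second example shows that a factor close to $\tau$ is needed in Theorem~\ref{thm:main}(i). A competitor who knows the model inspects only the part of the transient that ensures safety, while a learner must search for that part. The search bound is the usual decision-tree argument for an AND of ORs; see~\cite{saks}.

\begin{proposition}\label{prop:tau}
Let $G\ge1$ and $m\ge4$ be integers, and let $J=G(m+1)$. There is a finite family of scalar systems satisfying Assumption~\ref{as} with $\sigma=0$, $L_0=4$, $L=5$ and $\tau=J+1$, with common intervals $\X_0\subseteq\X$, such that:
\begin{enumerate}
\item[(i)] for each member, $\X_0\subseteq\Oinf\setminus\W(\P,0)$ for some $\P$ with $O(2^m+J)$ points;
\item[(ii)] for each sound method, there is a member on which, with probability at least $1/2$, it does not return a superset of $\X_0$ within $G2^{m-4}$ samples.
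\end{enumerate}
\end{proposition}
\begin{proof}
Let $\X=[-\tfrac12,6J+2]$ with $g(x)=1+\max\{-\tfrac12-x,\ x-6J-2\}$. Let $\X_0=[6J-1,6J]$ and $\varepsilon=2^{-m}$. On \emph{stage} $j\in\{1,\dots,J\}$, define
\[
f(6j+y)=6(j-1)+\chi_j(y),\qquad|y|\le2,
\]
where $\chi_j$ is $2$-Lipschitz with values in $[-1,1]$. Let $f=1$ on $(-\infty,2]$, interpolate linearly in the gaps, and extend $f$ as a constant beyond $6J+2$. Then $f$ is $4$-Lipschitz, and every trajectory equals $x_\infty=1$ from time $J+1$ on.

In the order visited, the stages form $G$ blocks, each consisting of one \emph{gate} followed by $m$ \emph{amplifiers}. Let $\sat$ denote clipping to $[-1,1]$. An amplifier has $\chi(y)=\sat(2y)$, and a \emph{closed} gate has $\chi(y)=\sat(\max\{y,\varepsilon\})$. Divide $[-1,0]$ into $S=2^{m-1}$ slots of length $2\varepsilon$. An \emph{open} gate is a closed gate minus a notch $2\max\{0,\varepsilon-|y-y_0|\}$, where $y_0$ is the midpoint of some slot. The family consists of all such systems with exactly one closed gate.

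(i) A model in $\F(\P,0)$ differs from $f$ by at most $9$ times the distance to $\P$. Choose grids that make this error at most
\begin{itemize}
\item $1/8$ on every stage and on $[0,2]$;
\item $\varepsilon/8$ on the closed gate;
\item $(3/2)^i\varepsilon/24$ on the $i$-th amplifier after the closed gate, for $1\le i\le m$.
\end{itemize}
This takes $O(J+2^m)$ points. The model's trajectory from $\X_0$ visits the stages in order, with offsets $|y|\le9/8$. After the closed gate, $y\ge7\varepsilon/8$. By induction, after the $i$-th subsequent amplifier,
\[
y\ge2^i\varepsilon\Big(\frac78-\frac1{24}\sum_{j=1}^i(3/4)^j\Big)\ge\frac34\,2^i\varepsilon .
\]
So the block ends with $y\ge3/4$. Each later gate leaves $y\ge5/8$, and each later amplifier restores $y\ge7/8$. The trajectory finally enters $[3/4,9/8]$ and stays there. Hence $\X_0$ is safe for every model.

(ii) An open gate maps $[-1,0]$ onto $[-\varepsilon,\varepsilon]$, so its block maps $[-1,0]$ onto a superset of $[-1,0]$. If all gates are open, some state of $\X_0$ therefore reaches $-1\notin\X$. On such a system, a sound method never returns a superset of $\X_0$.

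Run the method for $T=GS/8=G2^{m-4}$ samples on an all-open system whose notches occupy independent uniform slots. A notch is \emph{found} when the interior of its slot is sampled. Each of the first $S/2$ distinct slots probed in a gate contains its notch with conditional probability at most $2/S$. At most $2T/S$ gates receive more than $S/2$ probes. So the expected number of notches found is at most $4T/S=G/2$.

Now close a uniformly chosen gate. With probability at least $1/2$ its notch was not found, and then the first $T$ responses are unchanged. In that event the method does not return a superset of $\X_0$. Averaging over the family gives the required member.
\end{proof}

Take $G$ a large power of two and $2^m=G^b$, for a fixed integer $b\ge2$. The competitor then uses $N=O(G^b)$ samples, while a learner needs $\Omega(N\tau/\log\tau)$. Since $b$ is arbitrary, no additive term polynomial in $\tau$ can absorb the difference. Our own additive constant is of this kind here, because the proofs allow $e_0=1$, $e=1/2$ and $\rho=1/20$, which give $N_0=O(\tau^2)$.

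\section{Conclusion}
Under Assumption~\ref{as}, the uniform density required in~\cite{kd} can be replaced by sampling along counterexamples. With exact data, and for fixed dimension and Lipschitz slack, not knowing the model then costs a factor of order $\tau$ in samples plus a constant. The factor is tight up to a logarithm. We have not determined the best dependence on $n$ and $\kappa$, and the constant $N_0$ can be large for weakly stable systems. Our results concern constant commands and do not address the maximal controlled invariant set.

\begin{thebibliography}{99}
\bibitem{garone} E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky, ``Reference and command governors for systems with constraints: A survey on theory and applications,'' \emph{Automatica}, vol.~75, 2017.
\bibitem{bertsekas} D.~Bertsekas, ``Infinite time reachability of state-space regions by using feedback control,'' \emph{IEEE Trans. Autom. Control}, vol.~17, 1972.
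\bibitem{gilbert} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol.~36, 1991.
\bibitem{chakrabarty} A.~Chakrabarty, A.~Raghunathan, S.~Di~Cairano, and C.~Danielson, ``Data-driven estimation of backward reachable and invariant sets for unmodeled systems via active learning,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2018.
\bibitem{korda} M.~Korda, ``Computing controlled invariant sets from data using convex optimization,'' arXiv:1912.03256, 2019.
\bibitem{wang} Z.~Wang and R.~M. Jungers, ``Data-driven computation of invariant sets of discrete time-invariant black-box systems,'' arXiv:1907.12075, 2019.
\bibitem{kd} A.~Kashani and C.~Danielson, ``Data-driven invariant set for nonlinear systems with application to command governors,'' arXiv:2310.08679, 2023.
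\bibitem{strong} A.~K. Strong, A.~Kashani, C.~Danielson, and L.~Bridgeman, ``Data driven synthesis of provable invariant sets via stochastically sampled data,'' arXiv:2511.19421, 2025.
\bibitem{dtcbf} ``Sample efficient certification of discrete-time control barrier functions,'' arXiv:2509.03899, 2025.
\bibitem{hsieh} C.~Hsieh, M.~Waga, and K.~Suenaga, ``Certifying Lyapunov stability of black-box nonlinear systems via counterexample guided synthesis,'' arXiv:2503.00431, 2025.
\bibitem{bachoc} F.~Bachoc, T.~Cesari, and S.~Gerchinovitz, ``Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates,'' arXiv:2102.01977, 2021.
\bibitem{zhao} R.~Zhao, ``The instance-dependent price of certified Lipschitz optimization,'' arXiv:2612.00986, 2026.
\bibitem{milanese} M.~Milanese and C.~Novara, ``Set membership identification of nonlinear systems,'' \emph{Automatica}, vol.~40, 2004.
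\bibitem{clarke} E.~Clarke, O.~Grumberg, S.~Jha, Y.~Lu, and H.~Veith, ``Counterexample-guided abstraction refinement,'' in \emph{Proc. Computer Aided Verification}, 2000.
\bibitem{cohn} D.~Cohn, L.~Atlas, and R.~Ladner, ``Improving generalization with active learning,'' \emph{Machine Learning}, vol.~15, 1994.
\bibitem{castro} R.~M. Castro and R.~D. Nowak, ``Minimax bounds for active learning,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, 2008.
\bibitem{kirszbraun} M.~D. Kirszbraun, ``\"Uber die zusammenziehende und Lipschitzsche Transformationen,'' \emph{Fund. Math.}, vol.~22, 1934.
\bibitem{gonzalez} T.~F. Gonzalez, ``Clustering to minimize the maximum intercluster distance,'' \emph{Theoret. Comput. Sci.}, vol.~38, 1985.
\bibitem{saks} M.~Saks and A.~Wigderson, ``Probabilistic Boolean decision trees and the complexity of evaluating game trees,'' in \emph{Proc. IEEE Symp. Foundations of Computer Science}, 1986.
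\end{thebibliography}

\end{document}
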